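# Limits of Compensated Max-Weight Iterations in Time-Varying Large-Array Networks: A Four-Fifths Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max weighted queue (MWQ) policy is often computed by iterations that signal over the air while the channel changes. This paper asks how much of the resulting penalty compensation can remove. We consider single-stream $N\times N$ i.i.d. Rayleigh links on orthogonal bands. Each link sends one pilot per slot in each direction, at a fixed noise level $\sigma^2>0$. The channel correlation is real and decays at least polynomially. We let $N\to\infty$ and then let the normalized Doppler frequency $f\to0$.

If the Doppler spectrum is $O(|\omega|^{-5})$, as in Clarke's model, the smallest relative loss of beamforming gain over all adaptive algorithms is $\Theta((\sigma^2f)^{4/5})$. By contrast, one band-limited coefficient can be tracked with error $O(\sigma^2f\log(1/f))$. If the spectrum is bounded and has a heavier power-law tail, as in Gauss–Markov fading, the smallest loss is asymptotically equal to the filtering error of one coefficient. A distributed compensated iteration attains both limits. For arrival rates bounded away from zero, the same quantities give the loss in the queue stability region.

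## I. Introduction

The MWQ policy stabilizes a wireless network by solving a queue-weighted optimization problem in every slot [1], [2]. Chen and Lau [3] observed that this problem is usually solved iteratively. When the iterations require over-the-air signaling, the channel state information (CSI) and queue state information (QSI) change before they finish. They bounded the resulting backlog and proposed a first-order compensation term, designed to cancel the tracking error when the CSI and its increments are known exactly.

In a large system the CSI is known only through the signaling itself. Two questions then arise. How small can the best compensation make the penalty? Physical fading is band-limited, so do predictors of higher order keep reducing it? We answer both for large antenna arrays, where the iteration has to compute the beamformers. There are three difficulties.

- **No spectral gap.** Tracking theory for time-varying optimization [4]–[7] mostly relies on strong convexity or contraction. Guarantees for noisy and drifting power iterations [8], [9] use an eigenvalue gap. A large Rayleigh matrix has no gap.
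- **Arbitrary adaptive signaling.** Ping-pong beam alignment was developed in [10], [11], and estimation bounds for tracking a beam direction appear in [12]. Lower bounds against all matrix–vector algorithms are known for a fixed matrix [13], [14] and for the trace of a changing one [15]. We know of no published counterpart for beam tracking with noisy pilots in rich scattering.
- **Latency.** A good beam takes many iterations, and an accurate measurement takes many slots. The beam becomes obsolete before every iteration can be made accurate.

In this paper we show that there is a threshold at spectral decay $|\omega|^{-5}$. For rougher channels, tracking the best beam is asymptotically as easy as tracking a scalar. For smoother channels the penalty saturates at order $(\sigma^2f)^{4/5}$, whatever predictor is used. Equivalently, order $\sigma^2\varepsilon^{-5/4}$ iterations per coherence time are necessary and sufficient for a relative loss $\varepsilon$.

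The cause is that good beams decorrelate faster than the channel. This is a version of eigenvector chaos [16], [17]. We also borrow Gaussian conditioning and the Onsager correction [18], [19], the Fock-space model of random matrices [20], iterative refinement [21] and iterate averaging [22].

*Notations:* $|\cdot|$ is the Hilbert norm, and inner products are conjugate-linear in the first argument. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Positive constants $c,C$ may change from line to line.

## II. System Model and Virtual Dynamic System

### A. Network Topology, CSI and Signaling Models

There are $L$ links on orthogonal bands, with independent channels. We omit the link index when discussing one link.

**Assumption 1 (Temporally Correlated CSI).** The entries of $H_t\in\mathbb C^{N\times N}$ are independent stationary circular Gaussian processes with covariance $\rho(f(t-s))/N$. Here
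$$\rho(u)=\int e^{i\omega u}\,dP,\qquad dP=S(\omega)\,d\omega/2\pi,$$
$P$ is a symmetric probability measure, and $|\rho(u)|=O(|u|^{-\gamma})$ for some $\gamma\in(0,1)$. As $|\omega|\to\infty$, one of the following holds.

- *Smooth fading:* $S(\omega)=O(|\omega|^{-5})$.
- *Rough fading:* $S$ is bounded and $S(\omega)\sim S_\infty|\omega|^{-1-2\beta}$, with $S_\infty>0$ and $0<\beta<2$.

Clarke's model $\rho=J_0$ is smooth. The Gauss–Markov model $\rho(u)=e^{-|u|}$, a reflected version of which is used in [3], is rough with $\beta=1/2$.

**Assumption 2 (Over-the-Air Signaling).** In slot $t$, the transmitter sends a unit vector $x_t$ and the receiver observes $H_tx_t+n_t$. The receiver then sends a unit vector $y_t$ and the transmitter observes $H_t^*y_t+n_t'$. Finally, the nodes choose unit data beams $u_t,v_t$. The gain and measured gain are
$$G_t=|v_t^*H_tu_t|^2,\qquad \hat G_t=|v_t^*H_tu_t+n_t''|^2 .$$
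All noise coordinates are independent $\mathcal{CN}(0,\sigma^2/N)$, with $\sigma>0$ fixed.

One slot thus provides one noisy gradient of $\mathrm{Re}(y^*H_tx)$. A *policy* knows the statistics. It may base each decision on independent randomness and on all previous responses, measured gains and arrivals at all nodes. Its memory and computation are unlimited.

With perfect CSI the gain is $\|H_t\|^2$, which tends to $4$.

**Definition 1 (Tracking Penalty).** Let
$$\varepsilon_N(f)=\inf_{\text{policies}}\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,[1-G_t/4].$$
Its lower and upper limits as $N\to\infty$ are $\varepsilon_-(f)$ and $\varepsilon_+(f)$.

For comparison, let $h_t$ be one unit-variance fading coefficient. Let $m(f)$ be the least mean square error in estimating $h_0$ from $(h_s+\sigma\xi_s)_{s\le0}$, where $\xi$ is unit white noise. The Kolmogorov–Szegő formula gives
$$m(f)=\sigma^2\Big(1-\exp\Big[-\frac1{2\pi}\int_{-\pi}^{\pi}\log(1+S_f/\sigma^2)\Big]\Big),$$
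where $S_f(\phi)=f^{-1}\sum_jS((\phi+2\pi j)/f)$. For band-limited $S$, Jensen's inequality gives $m(f)=O(\sigma^2f\log(1/f))$. For rough fading, rescaling and dominated convergence give
$$m(f)\sim\frac{S_\infty^{1/(1+2\beta)}}{\sin(\pi/(1+2\beta))}\,(\sigma^2f)^{2\beta/(1+2\beta)}.\tag{1}$$

### B. Queue Stability and the MWQ Policy

The normalized data powers $p(t)$ lie in a fixed compact convex set $\mathcal P\subset\mathbb R_+^L$. Rates are set from the measured gains:
$$\mu_l(t)=\log(1+p_l(t)\hat G_{l,t}),\qquad q_l(t+1)=(q_l(t)-\mu_l(t))^++A_l(t).$$
The queues start empty, and the arrivals $A_l(t)$ are independent Poisson variables with means $\lambda_l$. The network is *stable* if $\limsup_TT^{-1}\sum_{t<T}\sum_l\mathbb E q_l(t)<\infty$. For a nominal gain $g$, put
$$\mathcal C(g)=\{\lambda\ge0:\ \text{some }p\in\mathcal P\text{ has }\lambda_l\le\log(1+gp_l)\text{ for all }l\}.$$
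The corresponding MWQ power control is
$$p(t)\in\arg\max_{p\in\mathcal P}\sum_lq_l(t)\log(1+gp_l).\tag{2}$$

### C. Virtual Dynamic System

Let $e_t(\omega)=e^{i\omega ft}\in L^2(P)$. Let $\mathcal S$ be a Hilbert space with a countable orthonormal basis, whose elements we call *seeds*. On $\bigoplus_{j\ge0}L^2(P)^{\otimes j}\otimes\mathcal S$, define the isometries
$$\ell_tw=e_t\otimes w .$$
Then $\ell_t^*\ell_s=\rho(f(t-s))I$, and $\ell_t^*$ annihilates seeds.

**Definition 2 (Virtual Algorithm).** A virtual algorithm is a finite deterministic sequence of operations, each of which makes a vector *available*. It may draw a new seed or combine available vectors linearly. In slot $t$ it may *sound* one available vector $w$. This produces $\ell_tw+\nu$, where $\nu$ lies in the span of new seeds and $|\nu|=\sigma|w|$.

**Lemma 1 (Connection to the Physical Link).** Suppose $z_t$ is available in slot $t$ and
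$$\delta_t:=|z_t-\ell_tz_t|/|z_t|<1 .$$
The two nodes can implement the algorithm, exchanging only pilots, so that $G_t$ converges in probability as $N\to\infty$ to a limit of at least $4(1-\delta_t^2)$.

*Proof:* See Appendix A.

## III. Performance Limits of Arbitrary Iterations

### A. The Structure of Adaptive Signaling

An arbitrary policy has a structure similar to the virtual system. Let $Z_1,\dots,Z_d$ be independent $N\times N$ matrices with i.i.d. $\mathcal{CN}(0,1/N)$ entries. For $b\in\mathbb R^d$, write $Z[b]=\sum_jb_jZ_j$. Fix $\tilde e_1,\dots,\tilde e_T$ in the unit ball of $\mathbb R^d$, and orthonormal vectors $\xi_t,\xi'_t$ perpendicular to all of them.

**Lemma 2 (Representation of a Policy).** Suppose the pilots return $Z[\tilde e_t+\sigma\xi_t]x_t$ and $Z[\tilde e_t+\sigma\xi_t']^*y_t$, and the policy also learns $v_t^*Z[\tilde e_t]u_t$. There are a random subspace $K=K_{\rm tx}\oplus K_{\rm rx}\subset\mathbb C^N\oplus\mathbb C^N$, containing the pilots and beams, and a contraction $V:K\to\mathbb C^d\otimes K$ such that
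$$\begin{aligned}Vv_t&\in\operatorname{span}\{(\tilde e_s+\sigma\xi_s)\otimes x_s:s\le t\},\\ Vu_t&\in\operatorname{span}\{(\tilde e_s+\sigma\xi'_s)\otimes y_s:s\le t\},\end{aligned}\tag{3}$$
$$v_t^*Z[\tilde e_t]u_t=\langle Vv_t,\tilde e_t\otimes u_t\rangle+\langle\tilde e_t\otimes v_t,Vu_t\rangle+\mathrm{err}_t .\tag{4}$$
Here $\mathbb E|\mathrm{err}_t|^2\le C(T,d)/N$, uniformly over policies.

*Proof:* See Appendix B.

### B. The Unavoidable Penalty

By (4), a beam pair $z$ with loss $\varepsilon$ satisfies $Vz\approx\tilde e_t\otimes z$ to within $\sqrt\varepsilon$. This relation survives about $k=\varepsilon^{-1/2}$ iterations of $V$. Good beams therefore decorrelate like $\rho^k$, within about $1/(f\sqrt k)$ slots. Averaging the pilot noise down to $\varepsilon$ takes $\sigma^2/\varepsilon$ slots. The following theorem makes this comparison rigorous.

**Theorem 1 (Lower Bound for All Policies).** Under Assumptions 1 and 2, let $k$ be a positive integer with
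$$\Theta_k:=\sum_{j\in\mathbb Z}|\rho(fj)|^k\le\sigma^2k^2 .$$
Then $\varepsilon_-(f)\ge1/(33k^2)$. In particular, for all small $f$,
$$\varepsilon_-(f)\ge c\,(\sigma^2f)^{4/5},$$
where $c$ depends only on $S$. For rough fading, also $\varepsilon_-(f)\ge m(f)-m(f)^2/4$.

*Proof:* See Appendix C.

## IV. Compensation That Attains the Limits

### A. The Proposed Algorithm

Fix integers $k,\Delta,J$, and put
$$a=1-1/k,\qquad Q_t=(I-a\ell_t)^{-1},\qquad\tau=t/(2\Delta).$$
Slots $1,\dots,\Delta$ prepare the beams for slots $\Delta+1,\dots,2\Delta$. Only every $J$-th slot is used; for smooth fading we take $J=1$. The aim is to solve $(I-a\ell_t)w=r$ in advance for all these $t$.

**Inner iteration, Solve$(r)$.** Let $\kappa=k^{-2/3}$, $M=\lceil k^{11/6}\rceil$ and $x_0=0$. Sound $x_j$ in successive usable slots $s_j$, and set
$$x_{j+1}=x_j+\kappa\,[\,r-x_j+a(\ell_{s_j}x_j+\nu_j)\,].\tag{5}$$
Return $M^{-1}\sum_{j<M}x_j$.

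**Outer iteration, Refine$(r)$.** The input is a polynomial $r(\tau)$ of degree at most two, with coefficients available at time $\Delta/2$. The state is a polynomial $w(\tau)=\sum_jw_j\tau^j$, initially zero. Put $n=\lceil(\log_2k)/20\rceil$. For $i=0,\dots,n-1$, perform two steps.

1. *Prediction.* Take three consecutive windows of $h_i=J\lfloor2^{i-n}\Delta/(12J)\rfloor$ slots. Sound $w_j$ in the same $\lfloor h_i/(2J(j+1)^2)\rfloor$ positions of each window, and average the responses within each window. Let $g_j(\tau)$ be the quadratic whose averages over those three sets of positions equal the three results.
2. *Correction.* Form $\hat r=r-w+a\sum_j\tau^jg_j$. Apply Solve to each coefficient of $\hat r$, and add the resulting polynomial to $w$.

The early rounds are short and noisy, and later rounds correct their errors. This lets the whole computation fit within the lifetime of a beam.

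### B. Performance Analysis

Define
$$D_j=\int\min(1,|\omega f\Delta|^{2j})\,dP,\qquad\varepsilon_1=\sigma^2/\Delta+D_3 .$$
We measure residuals by
$$|r|_\sharp=\max(|r|,\,|Q_0r|/\sqrt k),\qquad\Big\|\sum_jr_j\tau^j\Big\|_\sharp=\sum_j|r_j|_\sharp .$$
For a small absolute constant $c_0$ and a large $k_0(\sigma,J)$, assume
$$k_0\le k\le\Delta^{0.51},\qquad kD_1\le c_0,\qquad\varepsilon_1\le k^{-3/2}.\tag{6}$$

**Lemma 3 (Contraction of the Inner Iteration).** Under (6), if $y=\mathrm{Solve}(r)$ is computed within $[0,2\Delta]$, then
$$|y|\le4\sqrt k\,|r|_\sharp,\qquad|r-(I-a\ell_0)y|_\sharp\le\big(C\sqrt{kD_1}+o(1)\big)|r|_\sharp .$$
Here $C$ is absolute and $o(1)$ refers to $k\to\infty$.

**Lemma 4 (Accuracy of the Compensation).** Under (6), $w=\mathrm{Refine}(r)$ is available by slot $\Delta$. For all $t\in[0,2\Delta]$,
$$|w(\tau)|\le20\sqrt k\,\|r\|_\sharp,$$
$$|r(\tau)-(I-a\ell_t)w(\tau)|_\sharp\le\big(k^{-1}+C\sqrt{k\varepsilon_1}\big)\|r\|_\sharp ,$$
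where $C$ depends only on $J$.

*Proof:* See Appendix D for both lemmas.

**Theorem 2 (Optimal Tracking Penalty).** Let Assumptions 1 and 2 hold, and let $f\to0$ with $\sigma$ fixed.

(a) For smooth fading, there are constants $c,C$ depending only on $S$ such that, for all small $f$,
$$c\,(\sigma^2f)^{4/5}\le\varepsilon_-(f)\le\varepsilon_+(f)\le C\,(\sigma^2f)^{4/5}.$$

(b) For rough fading, $\varepsilon_\pm(f)=(1+o(1))\,m(f)$, with $m(f)$ given by (1).

The upper bounds are attained by periodic algorithms in which the nodes exchange only pilots.

*Proof:* See Appendix E.

## V. Stability Region and Discussions

Write $\varepsilon=(\sigma^2f)^{4/5}$ for smooth fading and $\varepsilon=m(f)$ for rough fading.

**Theorem 3 (Loss in the Stability Region).** Under Assumptions 1 and 2, there are $c,C>0$ with the following property. Fix $\lambda_0>0$. For all small $f$, all sufficiently large $N$, and all $\lambda$ with $\min_l\lambda_l\ge\lambda_0$:

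(a) If some policy stabilizes $\lambda$, then $\lambda\in\mathcal C(4(1-c\varepsilon))$.

(b) If $\lambda\in\mathcal C(4(1-C\varepsilon))$, then the compensated beams and the MWQ rule (2) stabilize $\lambda$, with a nominal gain independent of $\lambda$. The mean delay is therefore finite.

For rough fading, any $0<c<1<C$ may be used.

*Proof:* See Appendix F.

**Remark 1 (Interpretation).** For Gauss–Markov fading, the optimal penalty is asymptotic to $\sqrt{2\sigma^2f}$. For Clarke fading, it exceeds the scalar error by a power of $1/f$. The exponent $4/5$ is the one obtained by extrapolating a scalar linearly, which balances $\sigma^2/\Delta$ against $(f\Delta)^4$. Higher-order prediction improves that exponent for a scalar channel, but cannot improve it for a large array.

**Remark 2 (Scope).** The model differs from [3], which has single-antenna links and exact CSI. We have not quantified how large $N$ must be or found the sharp constant for smooth fading. The algorithm's constants were chosen for the proof, and it has not been simulated.

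## VI. Conclusions

When a large Rayleigh array learns its channel only through noisy iterations, compensation cannot eliminate the tracking penalty. For rough fading, it can reduce the penalty to the scalar filtering error. For smooth fading, the decorrelation of good beams imposes a penalty of order $(\sigma^2f)^{4/5}$, and a compensated iteration attains this order.

## Appendix A: Proof of Lemma 1

Assign each seed to the node where it originates. Assign $b\otimes w$ to the side opposite to $w$. Every virtual vector then splits orthogonally into a transmitter part and a receiver part.

We use the Gaussian limit theorem of [20] in the following form. Apply finitely many alternating products of the $H_t$ and $H_t^*$ to independent $\mathcal{CN}(0,I/N)$ vectors. The inner products of the results converge in probability. Their limits are obtained by replacing the vectors by seeds, and both $H_t$ and $H_t^*$ by $\ell_t+\ell_t^*$. Both sides equal the same sum over noncrossing pairings.

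Inductively, each node holds its locally drawn seeds and vectors $\ell_sx+\nu$, where $x$ is held by the other node. We have
$$\ell_t^*(\ell_sx+\nu)=\rho(f(t-s))\,x .$$
So if one node holds $w$, the other can form $\ell_t^*w$ using deterministic coefficients.

To sound a vector, each node sends its normalized part. The other node multiplies the response by the limiting norm of that part and subtracts the $\ell_t^*$ term. Parts of limiting norm zero are ignored. This realizes Definition 2.

Finally, write $z_t=u+v$ for the two parts and use their normalizations as beams. Then
$$\mathrm{Re}\langle v,(\ell_t+\ell_t^*)u\rangle=\mathrm{Re}\langle z_t,\ell_tz_t\rangle=|z_t|^2(1-\delta_t^2/2).$$
Since $|u||v|\le|z_t|^2/2$, the limiting gain is at least $(2-\delta_t^2)^2\ge4(1-\delta_t^2)$. ∎

## Appendix B: Proof of Lemma 2

Condition on the independent randomness of the policy. For $\eta=(\eta^j)\in\mathbb C^d\otimes\mathbb C^N$, let $Z(\eta)=\sum_jZ_j\eta^j$. Orthonormalize the linearly independent vectors $(\tilde e_t+\sigma\xi_t)\otimes x_t$ in time order, obtaining $\eta_t$. Observing the forward responses is equivalent to observing the $Z(\eta_t)$. Define $\eta'_t$ likewise for the backward pilots, with $Z_j^*$ in place of $Z_j$.

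Maintain an orthonormal list on each side. Whenever a pilot, response or beam leaves the current span, append its normalized orthogonal component $w$. Then reveal the entries of every $Z_j$ between $w$ and all earlier vectors on the opposite side. This gives at least the information the policy has.

Set $Vw=\eta_t$ or $\eta_t'$ if $w$ came from the corresponding response, and $Vw=0$ otherwise. Then $V$ is a partial isometry, and (3) holds.

Every observation is a linear functional of the Gaussian array, chosen using earlier observations. By successive Gaussian conditioning, functionals orthogonal to all the observed ones retain their original joint law. The functional $v^*Z(\eta)$ is orthogonal to them whenever $v$ is perpendicular to the receiver list and $\eta$ is perpendicular to all the $\eta_s$ used so far.

It follows that the component of $Z(\eta_t)$ outside the receiver list is Gaussian in dimension at least $N-3T$. Its norm is $1+O(N^{-1/2})$ in $L^2$.

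Let $w$ be a new receiver vector, and take $\eta\in\mathbb C^d\otimes K_{\rm tx}$ at that moment. Split $\eta$ into three parts.

- On those $\eta_s$ whose responses precede $w$, we have $w^*Z(\eta_s)=0$.
- If $w$ came from $Z(\eta_t)$, then $w^*Z(\eta_t)=1+O(N^{-1/2})$.
- On the orthogonal complement, the coordinates of $w^*Z(\cdot)$ are fresh $\mathcal{CN}(0,1/N)$ variables.

Thus $w^*Z(\eta)=\langle Vw,\eta\rangle$, up to a functional whose norm is $O(N^{-1/2})$ in $L^2$. The same argument applies to transmitter vectors.

Now take a pair of list vectors, one from each side. The later one contributes its term in (4). The other term vanishes, because $Vw$ involves only vectors earlier than $w$. Sesquilinearity gives (4) for $u_t,v_t$. ∎

## Appendix C: Proof of Theorem 1

**1) Removing the past.** Treat the arrivals and the other links as independent randomness. Realize the three noises as $W_tx_t$, $W_t'^*y_t$ and $v_t^*W_t''u_t$, with independent Gaussian matrices. Relabel any chosen slot as $0$. Reveal all three noisy copies of $H_s$ for $s\le0$, which determine the policy's past observations.

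Let $\Pi$ project onto this revealed past in the Gaussian space of one normalized entry. The average of the three copies has spectral density $S_f+\sigma^2/3$, whose logarithm is integrable. Their differences are white and independent of the average. Hence the remote past is trivial. By stationarity, the projection under $\Pi$ of any fixed variable shifted forward by $t$ tends to zero.

Write $H_t=\bar H_t+\tilde H_t$, where $\bar H_t$ is the conditional mean. Then $\mathbb E\|\bar H_t\|^2\le C|\Pi h_t|^2\to0$, uniformly in $N$. On $1\le t\le T$, we may represent $\tilde H_t=Z[\tilde e_t]$, where the $\tilde e_t$ have the Gram matrix of the $(I-\Pi)h_t$. In particular,
$$[\langle\tilde e_t,\tilde e_s\rangle]\preceq[\rho(f(t-s))],\qquad|\tilde e_t|\to1 .\tag{7}$$

Apply Lemma 2. Rotate the phase of $v_t$ so that the main term in (4) is nonnegative. Put
$$z_t=(u_t+v_t)/\sqrt2\in K,\qquad d_t=|Vz_t-\tilde e_t\otimes z_t| .$$
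That main term equals $2\mathrm{Re}\langle Vz_t,\tilde e_t\otimes z_t\rangle$, which is at most $2-d_t^2$. Hence
$$\sqrt{G_t}\le2-d_t^2+|\mathrm{err}_t|+\|\bar H_t\| .\tag{8}$$

**2) Few slots can have good beams.** Choose $t_0$ so that $|\tilde e_t|^{2k}\ge3/4$ for $t\ge t_0$. Let $\mathcal G$ be the set of $t\in[t_0,T]$ with $d_t\le1/(4k)$, and put $g=|\mathcal G|$.

Let $\Phi$ have the $2T$ columns $\tilde e_s\otimes x_s$ and $\tilde e_s\otimes y_s$. Let $b_t$ be the coefficient vector of $Vz_t$ in (3). Orthogonality of the noise coordinates gives
$$d_t^2=|\Phi b_t-\tilde e_t\otimes z_t|^2+\sigma^2|b_t|^2 .$$

Define contractions $V_0=I$ and $V_j=(I\otimes V_{j-1})V$. By induction,
$$|V_jz_t-\tilde e_t^{\otimes j}\otimes z_t|\le jd_t .$$
Let $Y$ and $Y'$ have the columns $\tilde e_t^{\otimes k}\otimes z_t$ and $(I\otimes V_{k-1})\Phi b_t$, for $t\in\mathcal G$. Corresponding columns differ by at most $kd_t\le1/4$. Moreover,
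$$\|Y'\|_*\le\|\Phi\|_F\,\|[b_t]_{t\in\mathcal G}\|_F\le\frac{\sqrt{2Tg}}{4k\sigma}.$$

By (7) and the Schur product theorem,
$$Y^*Y\preceq[\rho(f(t-s))^k\langle z_t,z_s\rangle].$$
The absolute row sums on the right are at most $\Theta_k$, so $\|Y\|\le\sigma k$. Therefore
$$\tfrac34g\le\|Y\|_F^2\le\|Y\|\,\|Y'\|_*+\tfrac14g\le\tfrac14\sqrt{2Tg}+\tfrac14g .$$
This gives $g\le T/2$ on every sample path.

**3) The scalar bound.** Suppose the fading is rough, so that $S_f$ is bounded. Apply $I\otimes u_t^*$ to $Vv_t-\tilde e_t\otimes u_t$, and apply $I\otimes v_t^*$ to $Vu_t-\tilde e_t\otimes v_t$. By (3),
$$d_t\ge\min_b\Big|\tilde e_t-\sum_{s=1}^tb_s(\tilde e_s+\sigma\xi_s)\Big| .$$
The minimizer has $\sigma|b|\le1$. Hence $\varphi_t=h_t-\sum_sb_s(h_s+\sigma\xi_s)$ has norm bounded in $t$, and the minimum equals $|(I-\Pi)\varphi_t|$.

Let $\psi_t$ be the error of the stationary scalar filter. Then $\langle\varphi_t,\psi_t\rangle=|\psi_t|^2=m(f)$ and $|\Pi\psi_t|\to0$. Pairing $(I-\Pi)\varphi_t$ with $\psi_t$ gives $d_t^2\ge m(f)-o(1)$ as $t\to\infty$, with a deterministic error term.

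**4) Conclusion.** Let $(\varepsilon_0,\chi)=(1/(16k^2),1/2)$. For rough fading we may instead take $(m(f),1)$. Split time into windows of length $T$, and put $\vartheta_t=\min(d_t^2,\varepsilon_0)$ in each window.

Given $\eta>0$, choose $t_0$, then $T$, then $N$ large. By (8) and Steps 2 and 3, every policy satisfies, in long-run time average,
$$\mathbb E\vartheta_t\ge\chi\varepsilon_0-\eta,\qquad\mathbb E\big(G_t-(2-\vartheta_t)^2\big)^+\le\eta .\tag{9}$$
The same holds for $\hat G_t$. Thus $\varepsilon_-\ge\chi\varepsilon_0(1-\varepsilon_0/4)$.

It remains to choose $k$. We have $|\rho(u)|\le1-cu^2$ near zero, $|\rho(u)|<1$ for $u\ne0$, and polynomial decay. Hence $|\rho(u)|\le(1+c'u^2)^{-\gamma/2}$ for some $c'>0$. This gives $\Theta_k\le1+C/(f\sqrt k)$ for large $k$. So $k=\lceil C'(\sigma^2f)^{-2/5}\rceil$ is admissible for small $f$. ∎

## Appendix D: Proofs of Lemmas 3 and 4

**1) Preliminary bounds.** For $b\in L^2(P)$, let $[b]=|b|+\sqrt k\,|\langle e_0,b\rangle|$. The spaces $\ell_0^j(\ker\ell_0^*)$ are mutually orthogonal, $\sum_ja^{2j}\le k$, and $\|Q_0\|\le k$. Splitting $b$ along $e_0$ gives
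$$|b\otimes x|_\sharp\le[b]\,|x|,\qquad|\nu|_\sharp=|\nu|\ \ (\nu\in\mathcal S),\qquad|x|_\sharp\le\sqrt k\,|x| .\tag{10}$$

Put $\zeta=\omega f\Delta$ and $b_j=\mathbf 1_{|\zeta|\le1}(2i\zeta)^j/j!$. Let $\bar e(\tau)=b_0+b_1\tau+b_2\tau^2$. For $t\in[0,2\Delta]$,
$$[e_t-e_0],\ [b_0-e_0],\ [b_1],\ [b_2]\le C\sqrt{D_1},\qquad[e_t-\bar e(\tau)]\le C\sqrt{D_3}.\tag{11}$$

The bounds on the norms follow from Taylor's theorem. For the inner products with $e_0$, only real parts contribute, since $S$ is even. The first four inner products are $O(D_1)$. The last is at most $C\int\min(1,\zeta^4)\,dP\le C\sqrt{D_1D_3}$. Using $kD_1\le1$ proves (11).

It follows that $\|Q_0(\ell_t-\ell_0)\|\le C\sqrt{kD_1}\le1/2$. The resolvent identity then gives
$$\tfrac12|Q_tr|\le|Q_0r|\le2|Q_tr| .\tag{12}$$

**2) Proof of Lemma 3.** Let $B=(1-\kappa)I+\kappa a\ell_0$ and $X=\max_{j\le M}|x_j|$. From (5),
$$x_j=(I-B^j)Q_0r+\kappa a\sum_{i<j}B^{j-1-i}\big[(\ell_{s_i}-\ell_0)x_i+\nu_i\big].$$
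The first term has norm at most $2|Q_0r|$. We split the sum into three parts.

The components of $e_{s_i}-e_0$ along $e_0$ contribute at most $CkD_1X$, since $\|B\|\le1-\kappa/k$.

The perpendicular components give vectors in $\ker\ell_0^*$ of norm at most $C\sqrt{D_1}X$. Expand $B^i=\sum_m\pi_{im}a^m\ell_0^m$, where $\pi_{im}=\binom im\kappa^m(1-\kappa)^{i-m}$. Since $\sum_i\kappa\pi_{im}=1$, orthogonality in $m$ bounds their contribution by $C\sqrt{kD_1}X$.

The noise terms are mutually orthogonal. Their total squared norm is at most
$$\kappa^2\sigma^2X^2\int_{-\pi}^{\pi}\frac{d\phi/2\pi}{1-|1-\kappa+\kappa ae^{i\phi}|^2}\le C\sigma^2\kappa\sqrt k\,X^2 .$$
Here we used that the denominator equals $\kappa(1-a^2)+\kappa(1-\kappa)|1-ae^{i\phi}|^2$, which is at least $c\kappa(k^{-1}+\phi^2)$.

As $\kappa\sqrt k\to0$, the three contributions sum to at most $X/2$. Hence $|y|\le X\le4\sqrt k\,|r|_\sharp$. Summing (5) gives
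$$r-(I-a\ell_0)y=\frac{x_M}{\kappa M}-\frac aM\sum_{j<M}\big[(\ell_{s_j}-\ell_0)x_j+\nu_j\big].$$
By (10) and (11), its $\sharp$-norm is at most
$$X\big(\sqrt k/(\kappa M)+C\sqrt{D_1}+\sigma/\sqrt M\big).$$
Since $k/(\kappa M)\to0$ and $k/M\to0$, the lemma follows. ∎

**3) Proof of Lemma 4.** Before round $i$, the polynomial $w$ has degree at most $2i$. Prediction uses at most $\Delta/4$ slots in total. Correction uses at most $n(2n+3)JM=o(\Delta)$ slots by (6). The algorithm therefore finishes in time.

Write $(\mathcal Lw)(\tau)=\bar e(\tau)\otimes w(\tau)$. Before round $i$, put
$$R_i=\|r-(I-a\mathcal L)w\|_\sharp,\qquad U_i=\sum_j(j+1)|w_j| .$$

Consider one window average of the responses to $w_j$. By (10) and (11), it differs from the corresponding average of $\bar e\otimes w_j$ by at most
$$C\big(\sqrt{D_3}+\sigma(j+1)/\sqrt{h_i}\big)|w_j|$$
in $\sharp$-norm.

The matrix taking the coefficients of a quadratic to its three averages has rows $(1,\tau_c,\tau_c^2+v)$, for $c=1,2,3$. The $\tau_c$ are spaced by $h_i/(2\Delta)$, and $v\in[0,1]$ is common to all rows. Its inverse has norm $O((\Delta/h_i)^2)$. Since $2^{5/2}<6$, the prediction error satisfies
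$$E_i:=\|\hat r-r+(I-a\mathcal L)w\|_\sharp\le C\,6^{n-i}\sqrt{\varepsilon_1}\,U_i .$$

Let $y$ be the correction added in this round. Apply Lemma 3 to each coefficient, and apply (11) to $(\mathcal L-\ell_0)y$. For small $c_0$ and large $k_0$, this gives
$$\|\hat r-(I-a\mathcal L)y\|_\sharp\le\theta\|\hat r\|_\sharp,\qquad\theta=2^{-20}.$$
Consequently
$$R_{i+1}\le\theta R_i+2E_i,\qquad U_{i+1}\le U_i+4(2i+3)\sqrt k\,(R_i+E_i).$$

We show by induction that $U_i\le20\sqrt kR_0$. While this holds, the first recursion gives
$$R_i\le\big(\theta^i+C\,6^{n-i}\sqrt{k\varepsilon_1}\big)R_0 .$$
The second then gives
$$U_{i+1}\le\big(13+Cn^26^n\sqrt{k\varepsilon_1}\big)\sqrt kR_0 .$$
Since $6^n\le6k^{0.13}$ and $\sqrt{k\varepsilon_1}\le k^{-1/4}$, the induction closes.

Finally, $\theta^n\le1/k$. Replacing $\bar e(\tau)$ by $e_t$ adds at most $C\sqrt{D_3}\,U_n$ to the residual. ∎

## Appendix E: Proof of Theorem 2

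The lower bounds follow from Theorem 1. The algorithms below are periodic, and each output depends on boundedly many preceding slots. By Lemma 1 and Fatou's lemma, it suffices to bound the average of $\delta_t^2$ over a period.

**1) A basic block.** Assume (6). Draw a seed $\Omega$ and compute $r^\circ=\mathrm{Solve}(\Omega)$ before time $\Delta/2$. We have
$$|r^\circ-Q_0\Omega|\le2^{-20}\sqrt k,\qquad|Q_0^2\Omega|^2=\sum_j(j+1)^2a^{2j}\ge k^3/8 .$$
Therefore
$$|r^\circ|\le2\sqrt k,\qquad|r^\circ|_\sharp\le2k,\qquad|Q_0r^\circ|\ge k^{3/2}/3 .\tag{13}$$

Output $z_t=\mathrm{Refine}(r^\circ)(\tau)$. Lemma 4 and (12) give $|z_t-Q_tr^\circ|=o(k^{3/2})$, so $|z_t|\ge ck^{3/2}$. Using $I-\ell_t=(I-a\ell_t)-\ell_t/k$, we obtain
$$\delta_t^2\le C(k^{-2}+\varepsilon_1).\tag{14}$$
Each block of $\Delta$ slots prepares the beams for the next block.

**2) Smooth fading.** Here $D_1\le C(f\Delta)^2$ and $D_3\le C(f\Delta)^4$. Take $J=1$, $k=\lfloor c_1(\sigma^2f)^{-2/5}\rfloor$ and $\Delta=\lceil\sigma^2k^2\rceil$. Then $kD_1\le Cc_1^5$ and $\varepsilon_1=O(k^{-2})$. For small $c_1$ and small $f$, (6) holds, and (14) proves (a).

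**3) A scalar filter for rough fading.** Define $\Delta_*$ and $\varepsilon_*$ by
$$\varepsilon_*=\sigma^2/\Delta_*=S_\infty(f\Delta_*)^{2\beta}.$$
By (1), $m(f)/\varepsilon_*$ has a positive limit $m_*$. For real $F\in L^2(0,\infty)$, put
$$\Psi(F)=\|F\|_2^2+\int|1-\hat F(\omega)|^2|\omega|^{-1-2\beta}\frac{d\omega}{2\pi}.$$

Take asymptotically optimal scalar filters $(b_j)_{j\ge0}$. The step functions $u\mapsto\Delta_*b_{\lfloor u\Delta_*\rfloor}$ are bounded in $L^2$. By lower semicontinuity on compact frequency sets avoiding zero, a weak limit $F_*$ satisfies $\Psi(F_*)\le m_*$.

We now regularize $F_*$. Choose $F_0\in C_c^\infty(0,\infty)$ with $1-\hat F_0=O(\omega^3)$. For $\varphi\in C_c^\infty(0,\infty)$, define $F$ by
$$\hat F(\omega)=\hat F_0(\omega)+\hat\varphi(\omega)\big(1-\hat F_0(R\omega)\big).$$
With $F_*-F_0$ in place of $\varphi$, dominated convergence gives $\Psi(F)\to\Psi(F_*)$ as $R\to\infty$. For fixed $R$, the function $|1-\hat F_0(R\omega)|^2(1+|\omega|^{-1-2\beta})$ is bounded, so $\Psi(F)$ is continuous in $\varphi\in L^2$.

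Hence, for each $\eta>0$, some $F\in C_c^\infty(0,\infty)$ satisfies
$$1-\hat F=O(\omega^3),\qquad\Psi(F)\le(1+\eta)m_* .$$

**4) The algorithm for rough fading.** Use blocks of length $\Delta\sim\alpha\Delta_*$, a multiple of $J$, grouped into epochs of $R'$ blocks. The constants $J$, $\alpha$ and $R'$ are fixed before $f\to0$.

Choose $b$ with $\beta<b<\min(2\beta,2)$. Then $D_1=O(\Delta_*^{-b/(2\beta)})$ and $\varepsilon_1=O(\varepsilon_*)$. Take $k=\lfloor\Delta_*^{c}\rfloor$ with $1/2<c<\min(0.51,b/(2\beta))$. Then (6) holds, and
$$kD_1\to0,\qquad k\varepsilon_*\to0,\qquad k^2\varepsilon_*\to\infty .$$
The estimates (11) and (12) extend over an epoch. So the $\sharp$-norms based at different times in the epoch are equivalent.

Reserve every $J$-th slot for Solve and Refine. At the start of an epoch, compute $r^\circ$ as in Step 1 and $y=\mathrm{Solve}(r^\circ)$. By Lemma 3 and (13),
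$$|y|\asymp k^{3/2},\qquad|r^\circ-(I-a\ell_0)y|_\sharp=o(k).\tag{15}$$
Sound $y$ in all later unreserved slots of the epoch.

Consider a block beginning at $t_1$, and write $t=t_1+x\Delta_*$ with $0\le x\le2\alpha$. Estimate $\ell_ty$ by the combination $\hat g_t$ of these responses with weights
$$\frac{J}{(J-1)\Delta_*}\Big(F+xF'+\frac{x^2}2F''\Big)\Big(\frac{t_1-s}{\Delta_*}\Big).$$
This estimate is quadratic in $t$. For small $\alpha$, it is available half a block in advance. The exceptions are a bounded number of initial blocks of the epoch, where we use Step 1.

By Poisson summation, the error transfer function at frequency $\omega/\Delta_*$ per slot is
$$e^{i\omega x}-\hat F(\omega)(1+i\omega x-\omega^2x^2/2)+O(\Delta_*^{-10}),$$
provided $|\omega|\le\pi\Delta_*/J$. At other frequencies it is bounded, and those frequencies have spectral mass $O(f^{2\beta})=o(\varepsilon_*)$.

The main term is $O(\min(1,|\omega|^3))$ uniformly in $x$, and tends to $1-\hat F$ as $x\to0$. The relative noise energy is asymptotic to
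$$\frac{J}{J-1}\,\varepsilon_*\,\|F+xF'+x^2F''/2\|_2^2 .$$
Thus, for large $J$, small $\alpha$ and small $f$,
$$|\hat g_t-\ell_ty|^2\le(1+2\eta)\,m(f)\,|y|^2 .\tag{16}$$

Put $r=r^\circ-y+a\hat g$. The weights have bounded absolute sum, and they sum to $1+O(\Delta_*^{-10})$. By (10) and (11),
$$|\hat g_t-\ell_0y|_\sharp\le C(\sqrt{D_1}+\sqrt{\varepsilon_*})|y|=o(k).$$
The coefficients of a quadratic are bounded by a constant times its maximum over the block. Together with (15), this gives $\|r\|_\sharp=o(k)$.

Output $z_t=y+\mathrm{Refine}(r)(\tau)$. By Lemma 4, $|z_t-y|=o(|y|)$ and
$$(I-a\ell_t)z_t=r^\circ+a(\hat g_t-\ell_ty)+o(\sqrt{\varepsilon_*}\,|y|).$$
Both $|r^\circ|$ and $|z_t|/k$ are $O(\sqrt k)=o(\sqrt{\varepsilon_*}\,|y|)$. So (16) gives $\delta_t^2\le(1+3\eta)m(f)$.

The exceptional blocks have $\delta_t^2=O(m(f))$ by (14). Their fraction tends to zero as $R'$ grows. Since $\eta$ is arbitrary, (b) follows. ∎

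## Appendix F: Proof of Theorem 3

**1) Necessity.** Under a stable policy, $\mathbb Eq(T)/T\to0$ along a subsequence. Along a further subsequence, the time-averaged mean power tends to some $\bar p\in\mathcal P$. Each average service rate then has lower limit at least $\lambda_l$.

Fix a link and put $x_t=4-(2-\vartheta_t)^2\in[0,4\varepsilon_0]$, with $\vartheta_t$ from (9). Strong concavity on the bounded power interval gives
$$\begin{aligned}\log(1+p(4-x))\le{}&\log(1+4\bar p_l)+\frac{4(p-\bar p_l)-\bar p_lx}{1+4\bar p_l}\\&-c(p-\bar p_l)^2+|p-\bar p_l|\,x .\end{aligned}$$
The last two terms sum to at most $C\varepsilon_0^2$. Averaging, and using (9) with $\eta=\varepsilon_0^2$, gives
$$\lambda_l\le\log(1+4\bar p_l)-\frac{4\bar p_l\chi\varepsilon_0}{1+4\bar p_l}+C\varepsilon_0^2 .$$
Since $\lambda_l\ge\lambda_0$, the power $\bar p_l$ is bounded away from zero. For any $c'<1$ and small $f$, the right side is therefore at most $\log(1+4\bar p_l(1-c'\chi\varepsilon_0))$. This proves (a).

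**2) Sufficiency.** Use $g=4(1-C'\varepsilon)$ in (2), with $C'<C$. Take $C'>1$ for rough fading and $C'$ large for smooth fading. Then $\lambda+\eta\mathbf1\in\mathcal C(g)$, where
$$\eta=(C-C')\varepsilon\lambda_0/(1+\lambda_0).$$
Let $p_{\max}$ bound the coordinates of $\mathcal P$, and put $X_t=p_{\max}\max_l(g-\hat G_{l,t})^+$. By Appendix E, the mean of $X_t$ over a period is at most $\eta/4$ when the epochs are long enough and $N$ is large. The process $X$ is independent of the arrivals.

Fix such an $N$. Each $X_t$ is a bounded, almost everywhere continuous function of a finite window of Gaussian variables. It therefore has a Lipschitz majorant with arbitrarily close mean. The covariance of the Gaussian variables over $K$ slots has norm $O(K^{1-\gamma})$. Gaussian concentration gives, for large $K$ and uniformly in $t$,
$$\Pr\Big(\sum_{s=t}^{t+K-1}X_s>\eta K/2\Big)\le e^{-cK^\gamma}.$$
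Hence
$$w_t=\sup_{K\ge0}\sum_{s=t}^{t+K-1}(X_s-\eta/2)$$
has uniformly bounded mean. It also satisfies $X_t\le\eta/2+w_t-w_{t+1}$.

Write $\bar q_t=\sum_lq_l(t)$. The MWQ rule gives $q(t)\cdot\mu(t)\ge q(t)\cdot\lambda+\bar q_t(\eta-X_t)$. So, for a finite constant $B$,
$$\mathbb E|q(t+1)|^2-\mathbb E|q(t)|^2\le B-\eta\,\mathbb E\bar q_t+2\,\mathbb E[\bar q_t(w_t-w_{t+1})].$$
Sum by parts, using $w_t\ge0$, the bound $\bar q_{t+1}-\bar q_t\le\sum_lA_l(t)$, and the independence of $w$ from the arrivals. This yields
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\bar q_t\le\frac{B+2(\sum_l\lambda_l)\sup_t\mathbb Ew_t}{\eta}<\infty .\qquad∎$$

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[2] L. Georgiadis, M. J. Neely, and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Found. Trends Netw.*, 2006.

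[3] J. Chen and V. K. N. Lau, "Delay analysis of max-weight queue algorithm for time-varying wireless adhoc networks – control theoretical approach," arXiv:1209.5037, 2012.

[4] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," *IEEE Trans. Signal Process.*, 2016.

[5] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[6] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356.

[7] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699.

[8] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.

[9] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," *NeurIPS*, 2022.

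[10] T. Dahl, N. Christophersen, and D. Gesbert, "Blind MIMO eigenmode transmission based on the algebraic power method," *IEEE Trans. Signal Process.*, 2004.

[11] D. Ogbe, D. J. Love, and V. Raghavan, "Noisy beam alignment techniques for reciprocal MIMO channels," arXiv:1609.03601.

[12] J. Li, Y. Sun, L. Xiao, S. Zhou, and C. E. Koksal, "Fast analog beam tracking in phased antenna arrays: Theory and performance," arXiv:1710.07873.

[13] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[14] H. Zhang et al., "Matrix-vector complexity of low-rank approximation," arXiv:2609.35840.

[15] D. P. Woodruff, F. Zhang, and Q. Zhang, "Optimal query complexities for dynamic trace estimation," arXiv:2209.15219.

[16] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[17] C. Bordenave, G. Lugosi, and N. Zhivotovskiy, "Noise sensitivity of the top eigenvector of a Wigner matrix," *Probab. Theory Related Fields*, 2020.

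[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[19] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[20] D. Voiculescu, "Limit laws for random matrices and free products," *Invent. Math.*, 1991.

[21] J. H. Wilkinson, *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

[22] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, 1992.
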